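# A Short Proof of Convergence for the Proximal Algorithm with Quasi Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Moreno, Oliveira and Soubeyran. Consider a proper lower semicontinuous function on $\mathbb{R}^n$ with the Kurdyka-Łojasiewicz property at its critical points, a quasi distance equivalent to the Euclidean distance, and proximal parameters bounded away from zero. Then every bounded sequence of exact proximal iterates has finite length and converges to a critical point. The proof rests on one minimization over a ball, and uses no nonsmooth calculus rule, variational principle or error bound theorem.

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper and lower semicontinuous. The problem under study is

$$\min\{f(x):x\in\mathbb{R}^n\}. \tag{1.1}$$

The proximal method of Martinet [15] and Rockafellar [17] replaces (1.1) by the successive problems

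$$x^{k+1}\in\arg\min\Big\{f(u)+\frac{1}{2\lambda_k}\|u-x^k\|^2:u\in\mathbb{R}^n\Big\}. \tag{1.2}$$

For nonconvex $f$, Attouch and Bolte [1] obtained the convergence of bounded sequences from the Łojasiewicz inequality. Moreno, Oliveira and Soubeyran [16] replaced the Euclidean distance by a quasi distance $q$, which may be asymmetric, nonconvex and nonsmooth:

$$x^{k+1}\in\arg\min\Big\{f(u)+\frac{1}{2\lambda_k}q^2(x^k,u):u\in\mathbb{R}^n\Big\}. \tag{1.3}$$

Their main result [16, Theorem 5.1] assumes the Kurdyka-Łojasiewicz (KL) inequality and the hypotheses recalled in Section 4. It says that a bounded sequence generated by (1.3) satisfies $\sum_k q(x^k,x^{k+1})<+\infty$ and converges to a critical point.

Results of this kind have been proved in two ways. The first is that of [1, 16]. It was made abstract by Attouch, Bolte and Svaiter [3] and developed for quasi distances in [5, 6]. The most concise version we know is due to Lewis and Tian [13, Theorems 5.4 and 6.5]. One finds a small subgradient of $f$ at each iterate, uses the concavity of the desingularizing function to relate two consecutive step lengths, and localizes by an induction or by a uniform KL inequality. For (1.3), the subgradient has to be supplied by a theorem of nonsmooth analysis, such as the limiting sum rule or the identity between the limiting slope and $\operatorname{dist}(0,\partial f)$. See Remark 5.1.

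The second way, which is the closest to ours, is due to Bolte, Daniilidis, Ley and Mazet [7, Section 3.4]. A short account is given in [12, Section 4]. They observe that $x^{k+1}$ is a nearest point to $x^k$ in a sublevel set, and bound each step by the decrease of the desingularized function. This uses the Lipschitz continuity of the sublevel mapping [7, Corollary 4], which rests on Ekeland's principle through the error bound theorem of Azé and Corvellec [4]. The distance there is symmetric, and the KL inequality is assumed on a whole slice between two levels. Dello Schiavo, Maas and Pedrotti [9, Theorem 1.6] obtain the same step bound in metric spaces from a slope inequality on a ball around the starting point.

Our goal is to prove the full theorem of [16] directly from the definitions. We keep the nearest point observation of [7] and replace the theorems behind it by one minimization over a ball, with a *Euclidean* quadratic penalty. The KL inequality forces the minimizer onto the boundary of the ball, and this gives the step bound. Thus $q$ is never differentiated, no subgradient is needed at the iterates, and there is no recursion between step lengths. A single monotone quantity then gives convergence.

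The minimization is an elementary form of the classical decrease principle (see [8, 10]), in which we give up a factor 2 to have a smooth penalty. We do not claim that principle, or the form of the step bound, as new. The contribution is the resulting proof, which also shows that several hypotheses of [16] can be dropped.

Section 2 recalls the economic model, and Section 3 gives the definitions. Section 4 presents the algorithm and the one inequality we need from it. The theorem is proved in Section 5, and Section 6 concludes.

## 2 The Model of Habit's Formation

This section is motivation only. In [16], a consumer has a utility $U$, bounded above, and $f=\sup U-U$ measures unsatisfied needs. Passing from a bundle $x$ to a bundle $y$ costs

$$q(x,y)=\sum_{i=1}^n\max\{c_i^+(y_i-x_i),\,c_i^-(x_i-y_i)\},\qquad c_i^+,c_i^->0. \tag{2.1}$$

The parameter $\lambda_k$ records the effect of experience. Rule (1.3) is the consumer's choice at stage $k$, and convergence of the bundles is the formation of a habit.

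In these terms, the proof starts from a simple fact: a bundle that is cheaper to reach than the chosen one must have lower utility. It ends with estimate (5.5), which bounds all the remaining costs to change in terms of the utility still to be gained.

## 3 Preliminaries

We write $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$. The open and closed Euclidean balls are $B_\rho(x)$ and $\overline B_\rho(x)$.

### 3.1 Quasi distance

**Definition 3.1** *A quasi distance on $\mathbb{R}^n$ is a map $q:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}_+$ that satisfies $q(x,z)\le q(x,y)+q(y,z)$ for all $x,y,z$, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.*

We work with quasi distances for which there are constants $\alpha,\beta>0$ such that

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|,\qquad x,y\in\mathbb{R}^n. \tag{3.1}$$

In [16], $\alpha$ is a function bounded away from zero, and taking its infimum gives (3.1). The cost (2.1) is an example.

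### 3.2 Subdifferential theory

**Definition 3.2** *Let $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ and $y\in\operatorname{dom}(h)$. The Fréchet subdifferential $\widehat\partial h(y)$ consists of the vectors $p$ such that*

$$h(u)\ge h(y)+\langle p,u-y\rangle+o(\|u-y\|)\quad\text{as }u\to y.$$

*The limiting subdifferential $\partial h(y)$ consists of the limits of vectors $p_j\in\widehat\partial h(y_j)$ with $y_j\to y$ and $h(y_j)\to h(y)$. The point $y$ is critical if $0\in\partial h(y)$.*

Clearly $\widehat\partial h(y)\subset\partial h(y)$. The only other fact we need is that, for $c>0$ and $y\in\operatorname{dom}(h)$,

$$y\text{ is a local minimizer of }h+c\|\cdot-x\|^2\quad\Longrightarrow\quad 2c(x-y)\in\widehat\partial h(y). \tag{3.2}$$

Indeed, expanding the square gives $h(u)\ge h(y)+\langle 2c(x-y),u-y\rangle-c\|u-y\|^2$ for $u$ near $y$.

### 3.3 Kurdyka-Łojasiewicz inequality

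We use the following weak form of the inequality of Łojasiewicz [14] and Kurdyka [11].

**Definition 3.3** *The function $f$ has the KL property at $\bar x\in\operatorname{dom}(f)$ if there are $\epsilon,r>0$ and an increasing homeomorphism $\varphi$ of $\mathbb{R}$, with $\varphi(0)=0$, such that $g:=\varphi\circ(f-f(\bar x))$ satisfies*

$$\|p\|\ge1\quad\text{whenever}\quad y\in B_\epsilon(\bar x),\quad f(\bar x)<f(y)<f(\bar x)+r,\quad p\in\widehat\partial g(y). \tag{3.3}$$

Here $\varphi(+\infty)=+\infty$. The function $g$ is lower semicontinuous, and $g(u)\le g(v)$ if and only if $f(u)\le f(v)$.

**Remark 3.1** The KL hypothesis of [16] implies this one. There the bound is required for all limiting subgradients, with $\varphi$ continuous and concave on some $[0,r_0)$, and $C^1$ with $\varphi'>0$ on $(0,r_0)$. Take $0<r<r_0$ and continue $\varphi|_{[0,r]}$ to $\mathbb{R}$ with slope one. This does not change $\widehat\partial g(y)$ in (3.3). Near $y$ we have $f>f(\bar x)$ by lower semicontinuity, and the points where $f>f(\bar x)+r$ play no role, because there $g\ge\varphi(r)>g(y)$.

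In [16] the inequality is written with the normalization $f(\bar x)=0$, and is applied after subtracting a constant from $f$. Definition 3.3 makes this subtraction explicit.

## 4 Proximal algorithm with quasi distance

From now on, $f$ is proper and lower semicontinuous, and we assume:

$(\mathcal{A}_1)$ the quasi distance $q$ satisfies (3.1);

$(\mathcal{A}_2)$ $\lambda_k\ge\lambda_->0$ for all $k$.

Both are assumed in [16]. That paper also assumes that $f$ is bounded below and continuous on its domain, that a Sard-type condition holds, and that $\{\lambda_k\}$ is bounded above. Of these we use only the lower bound on $f$, and only for the existence of the iterates.

A *proximal sequence* is a sequence $\{x^k\}_{k\in\mathbb{N}}$ with $x^0\in\operatorname{dom}(f)$ that satisfies (1.3) for every $k$. The algorithm of [16] stops when $x^{k+1}=x^k$. In that case we repeat the last point and the last parameter, which preserves (1.3).

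**Proposition 4.1** *If $f$ is bounded below, then every $x^0\in\operatorname{dom}(f)$ starts a proximal sequence.*

**Proof:** The triangle inequality and (3.1) give $|q(x^k,u)-q(x^k,v)|\le\beta\|u-v\|$. So the function minimized in (1.3) is proper and lower semicontinuous. It is coercive by (3.1), and therefore has a minimizer. ∎

The next result is the nearest point observation of [7], written for Euclidean balls.

**Proposition 4.2** *Let $\{x^k\}$ be a proximal sequence and put $\rho_k:=q(x^k,x^{k+1})/\beta$. Then*

$$f(x^{k+1})\le f(u)+\frac{\beta^2}{2\lambda_k}\big(\|u-x^k\|^2-\rho_k^2\big),\qquad u\in\mathbb{R}^n. \tag{4.1}$$

*In particular, $\{f(x^k)\}$ is nonincreasing, and*

$$f>f(x^{k+1})\ \text{ on }B_{\rho_k}(x^k),\qquad f\ge f(x^{k+1})\ \text{ on }\overline B_{\rho_k}(x^k). \tag{4.2}$$

**Proof:** Compare $x^{k+1}$ with $u$ in (1.3) and use $q(x^k,u)\le\beta\|u-x^k\|$. This gives (4.1). The other claims follow by taking $u=x^k$, or $u$ in the respective ball. ∎

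## 5 Convergence Result

**Lemma 5.1** *Let $\{x^k\}$ be a proximal sequence, and let $f$ have the KL property at $\bar x$, with $\epsilon,r,g$ as in Definition 3.3. If $\|x^k-\bar x\|<\epsilon/2$ and $f(\bar x)\le f(x^{k+1})\le f(x^k)<f(\bar x)+r$, then*

$$q(x^k,x^{k+1})\le2\beta\big(g(x^k)-g(x^{k+1})\big). \tag{5.1}$$

**Proof:** We may suppose that $\rho:=\rho_k>0$. Let $y$ minimize the lower semicontinuous function $g+\frac{1}{2\rho}\|\cdot-x^k\|^2$ over the compact ball $\overline B_\rho(x^k)$. Comparison with the center gives

$$g(y)+\frac{\|y-x^k\|^2}{2\rho}\le g(x^k). \tag{5.2}$$

Suppose that $\|y-x^k\|<\rho$. Since $f(\bar x)\le f(x^{k+1})$, (4.2) gives $\rho\le\|x^k-\bar x\|<\epsilon/2$, so $y\in B_\epsilon(\bar x)$. Also $f(x^{k+1})<f(y)\le f(x^k)$, by (4.2) and (5.2). Hence (3.3) applies at $y$. But by (3.2), the vector $(x^k-y)/\rho$ belongs to $\widehat\partial g(y)$, and its norm is less than 1. This is a contradiction.

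Thus $\|y-x^k\|=\rho$. Since $g(y)\ge g(x^{k+1})$ by (4.2), inequality (5.2) yields $\rho/2\le g(x^k)-g(x^{k+1})$, which is (5.1). ∎

We identify the cluster points by passing to the limit in the proximal inequality. This is a standard device; compare [2] and [16, Remark 2.1].

**Proposition 5.1** *If $\bar x$ is a cluster point of a proximal sequence, then $f(x^k)\downarrow f(\bar x)$ and $0\in\widehat\partial f(\bar x)$. In particular, $\bar x$ is critical.*

**Proof:** Let $\ell=\inf_k f(x^k)$. By (4.1), $\ell\le f(u)+\frac{\beta^2}{2\lambda_-}\|u-x^k\|^2$ for all $k$ and $u$. Pass to a subsequence converging to $\bar x$, and use lower semicontinuity, to get

$$f(\bar x)\le\ell\le f(u)+\frac{\beta^2}{2\lambda_-}\|u-\bar x\|^2,\qquad u\in\mathbb{R}^n. \tag{5.3}$$

Taking $u=\bar x$ gives $\ell=f(\bar x)$. Then (3.2), with $x=y=\bar x$, gives $0\in\widehat\partial f(\bar x)$. ∎

We can now prove the theorem. By Remark 3.1, it contains [16, Theorem 5.1].

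**Theorem 5.1** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper and lower semicontinuous, with the KL property at each critical point. Assume $(\mathcal{A}_1)$ and $(\mathcal{A}_2)$. Then every bounded proximal sequence converges to a critical point $\bar x$ of $f$, and*

$$\sum_{k=0}^{+\infty}q(x^k,x^{k+1})<+\infty. \tag{5.4}$$

*Moreover, if $\varphi$ is given by the KL property at $\bar x$, then for all large $m$*

$$\sum_{k=m}^{+\infty}q(x^k,x^{k+1})\le2\beta\,\varphi\big(f(x^m)-f(\bar x)\big). \tag{5.5}$$

**Proof:** Let $\bar x$ be a cluster point. By Proposition 5.1 it is critical and $f(x^k)\downarrow f(\bar x)$. Take $\epsilon,r,g$ from the KL property at $\bar x$. Then $g(x^k)\downarrow0$, and $f(x^k)<f(\bar x)+r$ from some index $k_0$ on. Put

$$V_k:=\min\Big\{\|x^k-\bar x\|,\frac{\epsilon}{2}\Big\}+\frac{2\beta}{\alpha}\,g(x^k).$$

We claim that $V_{k+1}\le V_k$ for $k\ge k_0$. If $\|x^k-\bar x\|\ge\epsilon/2$, neither term can increase. Otherwise, the first term increases by at most $\|x^{k+1}-x^k\|\le q(x^k,x^{k+1})/\alpha$, and by Lemma 5.1 the second decreases by at least that much.

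A subsequence of $\{V_k\}$ tends to 0, so $V_k\to0$ and $x^k\to\bar x$. Hence (5.1) holds for all large $k$. Summing it gives (5.5), and so (5.4). ∎

**Remark 5.1** The auxiliary point $y$ is what removes the need for calculus rules. When $q$ is nonsmooth, $f$ may have no Fréchet subgradient at a proximal point. On $\mathbb{R}^2$, take

$$q(x,u)=|u_1-x_1|+|u_2-x_2|,\qquad f(u)=\max\{-u_1-|u_2|/2,\,-2\},$$

with $x^0=0$ and $\lambda_0=1$. Writing $t=q(0,u)$, we have $f(u)+t^2/2\ge-t+t^2/2\ge-1/2$, with equality at $x^1=(1,0)$. The term $-|u_2|/2$ makes $\widehat\partial f(x^1)$ empty. A proof that uses subgradients at the iterates must therefore produce limiting ones, and (3.2) at the iterate does not supply them.

**Remark 5.2** The proof uses boundedness only to obtain a cluster point, and the KL property only at that point. The triangle inequality for $q$ is used only in Proposition 4.1.

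## 6 Conclusions

The convergence theorem of [16] follows from inequality (4.1), one minimization over a ball, and the monotonicity of $V_k$. The continuity of $f$ on its domain, the Sard-type condition, the upper bound on $\lambda_k$, and the concavity and differentiability of $\varphi$ are not needed. The argument does use exact minimization in (1.3) and the compactness of Euclidean balls. It therefore does not replace the results of [3, 5, 6] on inexact methods, or those of [7, 9, 13] in general metric spaces.
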